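# Limits of conditional coverage for the generalization error of least squares rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laber and Qian (2018) define confidence sets for the generalization error that cover conditionally on the fitted rule, and they sketch a bootstrap construction. We study how short such sets can be for least squares linear classifiers in fixed dimension, under moment and nonsingularity conditions and at levels above one half. If the population rule has positive error or zero coefficients, no interval of length $O_P(n^{-1/2})$ covers conditionally on the fitted coefficients under all local alternatives. In the two-class normal model, root-$n$ length fails at almost every parameter, even if one conditions only on the rule and requires only pointwise validity.

We then allow each conditional tail probability to exceed $\alpha$ on an event of probability $\delta$. Suppose that the inputs are continuous, with nonzero slope if an intercept is fitted, or take finitely many integer values with noisy labels. If the decision boundary carries no mass, the optimal asymptotic half-length is $(z_{1-\delta/2}\,a+z_{1-\alpha}\,b)/\sqrt n$, where $a^2$ and $b^2$ are the parts of the variance of the loss that the fit does and does not reveal. With mass on the boundary, our upper and lower constants differ by a term that vanishes as $\delta\to0$. We also give a finite sample lower bound and an extension to single-stage decision problems with a correct linear model.

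## 1 Introduction

A classifier is usually fitted once and then deployed, so the error rate of interest is that of the fitted rule. Laber and Murphy (2011) constructed confidence intervals for this quantity that have root-$n$ length and remain valid under local alternatives. Their coverage is an average over all the rules that might have been fitted. Laber and Qian (2018), hereafter LQ, ask for coverage conditional on the rule that was fitted, and cite Robins and Rotnitzky (2014) on the difficulty of such guarantees. For least squares they propose estimating conditional quantiles with a kernel-weighted bootstrap. They leave a rigorous analysis open.

We show that this goal cannot in general be reached at the root-$n$ rate by any method. Conditioning on the fit freezes the part of the error of the training error rate that is correlated with the estimating equation. It also discards the information needed to estimate that part. Given the coefficients, the frozen part is nonzero whenever the population rule makes mistakes. The obstruction therefore occurs in smooth models, unlike the impossibility results of Hirano and Porter (2012) for nondifferentiable functionals.

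Our main result describes what can be achieved instead. We let the conditional guarantee fail with probability $\delta$, as in training-conditional prediction (Vovk, 2012). For the continuous and integer designs of Lemma 2.1 below, we prove a lower bound on length. When the decision boundary carries no mass, an interval computed from one extra regression attains the bound up to an arbitrarily small slack.

The closest earlier work concerns selective inference. Fithian, Sun and Taylor (2014) explain that conditioning uses up Fisher information, and this idea underlies our first theorem. Conditional intervals are available after selection among finitely many candidates (Lee et al., 2016; Andrews et al., 2024; Bakshi et al., 2026). Kivaranovic and Leeb (2021) show that polyhedral intervals can have infinite expected length, although the quantiles of their length remain finite. Our bounds concern length in probability and apply to all procedures. Recent lower bounds for estimating test error, such as those of Feldman et al. (2026), are unconditional. We know of no earlier lower bound for the conditional problem of LQ.

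Section 2 states the results for classification, Section 3 treats the marginal mean outcome of a fitted decision rule, and Section 4 discusses what remains open. Proofs are in the Appendix.

## 2 Conditional coverage in classification

The data are $n$ independent copies of $(X,Y)\sim P$, where $Y\in\{-1,1\}$ and $X\in\mathbb R^p$ with $p\ge2$ fixed. Write $\mathbb P_n$ for the empirical distribution, $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, and $\|\cdot\|$ for the norm of $L_2(P)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $z_\nu=\Phi^{-1}(\nu)$.

Let $\hat\beta_n$ be the least squares coefficient, taken to have minimum norm if it is not unique, and let $\beta^*$ be its population analog. We regard $\hat c_n(x)=\operatorname{sign}(x^\top\hat\beta_n)$ as a function on $\mathbb R^p$, so that it is equivalent to the direction of $\hat\beta_n$. Define
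$$\ell_\beta=1\{YX^\top\beta<0\},\qquad M_Q(\beta)=Q\ell_\beta,\qquad \psi=X(Y-X^\top\beta^*).$$
The generalization error under $Q$ is $M_Q(\hat\beta_n)$, and the training error is $\widehat M_n=\mathbb P_n\ell_{\hat\beta_n}$. We call $P$ *regular* if $P(X^\top\beta^*=0)=0$. Our asymptotic results use two conditions.

- **(B1)** $P|X|^4<\infty$.
- **(B2)** The matrices $J=PXX^\top$ and $P\psi\psi^\top$ are nonsingular.

A *local sequence* with mean-zero score $s\in L_2(P)$ is a sequence of laws $P_n$, equivalent to $P$, such that
$$\log\Lambda_n=\mathbb G_ns-\tfrac12\|s\|^2+o_P(1),\qquad \sup_\beta\big|\sqrt n(P_n-P)\ell_\beta-Ps\ell_\beta\big|\to0,\tag{1}$$
where $\Lambda_n$ is the likelihood ratio of the sample. One example is $dP_n=(1+s_n/\sqrt n)\,dP$, where $s_n$ is $s$ truncated at $n^{1/4}$ and recentered. These examples satisfy assumption (A3) of LQ, and our local lower bounds use no others.

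Let $R_n$ be the conditioning statistic, either $\hat\beta_n$ or $\hat c_n$. LQ use the second in their definition and the first in their construction. For a possibly randomized interval $H_n=[\underline H_n,\overline H_n]$ of length $|H_n|$, set
$$\tau_n(Q)=\max\Big[Q\{M_Q(\hat\beta_n)<\underline H_n\mid R_n\},\ Q\{M_Q(\hat\beta_n)>\overline H_n\mid R_n\}\Big].$$
We say that $H_n$ is *$(\alpha,\delta)$-valid* along $P_n$ if
$$\limsup_n P_n\{\tau_n(P_n)>\alpha+\epsilon\}\le\delta\quad\text{for every }\epsilon>0.$$
It is *locally* $(\alpha,\delta)$-valid at $P$ if this holds along every local sequence. A conditional interval of level $1-\alpha$ in the sense of LQ is $(\alpha,0)$-valid. Conversely, an $(\alpha/2,0)$-valid interval meets their definition. Throughout, $0<\alpha<1/2$ and $0\le\delta<1/2$.

### 2.1 Asymptotic behavior of the training error given the fitted rule

Let $\mathcal S$ be a space of mean-zero functions with orthonormal basis $u=(u_1,\dots,u_k)^\top$. We say that $R_n$ *reveals* $\mathcal S$ if some function $U_n$ of $R_n$, which may depend on $P$, satisfies $U_n=\mathbb G_nu+o_P(1)$.

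We say that $R_n$ reveals *exactly* $\mathcal S$ if, in addition, the following holds. For every vector $e$ of orthonormal mean-zero functions orthogonal to $\mathcal S$, the conditional law of $\mathbb G_ne$ given $R_n$ converges weakly in probability to the standard normal law.

**Lemma 2.1.** *Assume (B1)–(B2).*

*(i) The coefficient $\hat\beta_n$ reveals $\mathcal S_1=\{t^\top\psi:t\in\mathbb R^p\}$. If $\beta^*\ne0$, the rule $\hat c_n$ reveals $\mathcal S_0=\{t^\top\psi:t^\top P(YX)=0\}$.*

*(ii) Both statements in (i) are exact if the law of $X$ has a nonzero absolutely continuous part. They are also exact if $X=(1,\tilde X^\top)^\top$, the law of $\tilde X$ has a nonzero absolutely continuous part, and $X^\top\beta^*$ is nonconstant.*

*(iii) Suppose that $X$ has finite support in $\mathbb Z^p$ and $0<P(Y=1\mid X)<1$. Then $\hat\beta_n$ reveals exactly $\mathcal S_2$, the span of the centered entries of $YX$ and $XX^\top$.*

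In case (iii), the exact value of $\hat\beta_n$ determines the whole Gram matrix with probability tending to one.

Given $\mathcal S$, define
$$\gamma(\beta)=Pu\ell_\beta,\qquad \rho_\beta=\ell_\beta-P\ell_\beta-\gamma(\beta)^\top u,\qquad a(\beta)=|\gamma(\beta)|,\qquad b(\beta)=\|\rho_\beta\|.$$
Then $a^2+b^2=M_P(1-M_P)$. Write $\gamma_n,a_n,b_n$ for the values at $\hat\beta_n$. We show in Section A.4 that if $R_n$ reveals exactly $\mathcal S$, then given $R_n$,
$$\sqrt n\{\widehat M_n-M_P(\hat\beta_n)\}\ \text{ is asymptotically }\ \mathrm{Normal}(\gamma_n^\top U_n,\ b_n^2).\tag{2}$$
The mean in (2) is fixed by the conditioning. It cannot be computed from the data, because $U_n$ depends on the unknown $\beta^*$.

#### 2.1.1 Confidence intervals with $\delta=0$

Our first result needs neither a density nor regularity when the conditioning is on $\hat\beta_n$.

**Theorem 2.2.** *(a) Assume (B1)–(B2), let $R_n=\hat\beta_n$, and suppose that $M_P(\beta^*)>0$ or $\beta^*=0$. If $H_n$ is locally $(\alpha,0)$-valid at $P$, then*
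$$\liminf_nP(\sqrt n|H_n|>K)\ge1-2\alpha\quad\text{for every }K.\tag{3}$$
*The same conclusion holds for $R_n=\hat c_n$ if $P$ is regular and $a(\beta^*)>0$ for $\mathcal S_0$.*

*(b) Consider the model in which $X=(1,\tilde X^\top)^\top$ and $\tilde X\mid Y=y\sim\mathrm{Normal}(\mu_y,\Omega)$, with unknown class probabilities, means and nonsingular covariance. Let $R_n$ be $\hat\beta_n$ or $\hat c_n$. Suppose that $H_n$ is $(\alpha,0)$-valid under each fixed law in the model. Then $\sqrt n|H_n|$ is unbounded in probability at Lebesgue almost every parameter.*

The rate in this theorem cannot be improved. If $k_n\to\infty$ arbitrarily slowly, then $\widehat M_n\pm k_n/\sqrt n$ covers with probability tending to one, so it is $(\alpha,0)$-valid by Markov's inequality.

Part (b) applies directly to the pointwise definition of LQ. Their interval cannot have the proposed coverage for any kernel and bandwidth that keep the estimated quantiles bounded in probability throughout this model. Their statement about the true conditional quantiles is unaffected. The difficulty lies in estimating those quantiles: conditioning the bootstrap on $\hat\beta_n^{(b)}=\hat\beta_n$ conditions on zero estimation error, which replaces the mean in (2) by zero.

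#### 2.1.2 Confidence intervals with $\delta>0$

To estimate $a_n$ and $b_n$, regress the training mistakes $\ell_{\hat\beta_n}(X_i,Y_i)$ on an intercept and on plug-in versions of functions spanning $\mathcal S$. For $\mathcal S_1$, the regressors are $X_i(Y_i-X_i^\top\hat\beta_n)$. Let $\hat a_n^2$ and $\hat b_n^2$ be the explained and residual variances. The uniform law of large numbers gives $\hat a_n-a_n=o_P(1)$ and $\hat b_n-b_n=o_P(1)$. For $\kappa,\epsilon>0$, define
$$H_n(\kappa,\epsilon)=\widehat M_n\pm\frac{\kappa\hat a_n+z_{1-\alpha}\hat b_n+\epsilon}{\sqrt n}.$$

**Theorem 2.3.** *Assume (B1)–(B2), let $\delta>0$, and let $R_n$ and $\mathcal S$ be as in Lemma 2.1(ii) or (iii). Fix $\epsilon>0$.*

*(a) No interval that is locally $(\alpha,\delta)$-valid at $P$ satisfies*
$$\sqrt n|H_n|\le2(z_{1-\delta/2}\,a_n+z_{1-\alpha}\,b_n)-\epsilon$$
*with $P$-probability tending to one.*

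*(b) The interval $H_n(\kappa,\epsilon)$ is locally $(\alpha,\delta)$-valid if $\kappa^2=\chi^2_{k,1-\delta}$, the $(1-\delta)$-quantile of the $\chi^2_k$ law. If $P$ is regular, then $\kappa=z_{1-\delta/2}$ suffices. If $P$ is regular and $a(\beta^*)=0$, the interval is locally $(\alpha,0)$-valid.*

*In particular, at a regular $P$, the infimum of the constants $c$ for which some locally $(\alpha,\delta)$-valid interval has $\sqrt n|H_n|\le2c+o_P(1)$ is*
$$z_{1-\delta/2}\,a(\beta^*)+z_{1-\alpha}\,b(\beta^*).\tag{4}$$

The lower bound places no restriction on the center of the interval, and it allows the procedure to depend on $P$. At nonregular laws, the two coefficients of $a_n$ are $z_{1-\delta/2}$ and $(\chi^2_{k,1-\delta})^{1/2}$. Both equal $\sqrt{2\log(1/\delta)}+o(1)$ as $\delta\to0$.

Theorems 2.2 and 2.3 also settle the case $R_n=\hat c_n$, $\delta=0$ at the regular laws of Lemma 2.1(ii). A locally valid root-$n$ interval exists there if and only if $a(\beta^*)=0$. By symmetry, this exceptional case includes the model of Theorem 2.2(b) with equally likely classes and distinct means.

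To illustrate the constants, let $X\mid Y\sim\mathrm{Normal}(Y\mu,I)$, $d=|\mu|>0$ and $R_n=\hat\beta_n$. Write $YX^\top\mu/d=d+N$, where $N$ is standard normal. The loss at $\beta^*$ is $1\{N<-d\}$. The component of $\psi$ along $\mu$ is proportional to $(1-d^2)N-d(N^2-1)$, and the other components are orthogonal both to it and to the loss. Hence $a=\phi(d)/\sqrt{1+d^4}$.

For $d=1/2$ we obtain $a=0.342$ and $b=0.311$. With $\alpha=\delta=0.05$, the half-lengths are as follows.

| Interval | $\sqrt n\times$ half-length |
|---|---|
| 95% interval from (2) with its mean replaced by zero | 0.609 |
| Unconditional 95% Wald interval | 0.905 |
| Optimal value (4) | 1.181 |
| Wald interval of level $1-\alpha\delta$, valid by Markov's inequality | 1.396 |

The first interval has limiting unconditional coverage of only 81%.

Controlling the two tails separately matters little in this example. On the event where the guarantee is proved, the two conditional tails of our interval sum asymptotically to at most $\alpha+\Phi(-z_{1-\alpha}-2z_{1-\delta/2}\,a/b)$. Here this exceeds $\alpha$ by less than $10^{-8}$.

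#### 2.1.3 Distribution-free confidence intervals

If the guarantee must hold for all laws at a fixed sample size, it forces unconditional coverage $1-\delta$, whatever the value of $\alpha$. The proof adapts the resampling device of Barber et al. (2021).

**Theorem 2.4.** *Fix $n>p\ge2$, let $R_n$ be $\hat\beta_n$ or $\hat c_n$, and let $H_n$ be a nonrandomized function of $\mathbb P_n$, as in LQ. Suppose that $Q\{\tau_n(Q)>\alpha\}\le\delta$ for every finitely supported $Q$. Then*
$$P\{M_P(\hat\beta_n)\in H_n\}\ge1-\delta$$
*for every $P$ under which $X$ has a Lebesgue density. If $\delta=0$, then $H_n\supseteq[0,1]$ almost surely under every such $P$.*

Conversely, unconditional coverage $1-\alpha\delta$ under $Q$ implies $Q\{\tau_n(Q)>\alpha\}\le\delta$ by Markov's inequality.

## 3 Conditional coverage for the marginal mean outcome

We now observe independent copies of $(X,A,Y)$, with decision $A\in\{-1,1\}$ and real outcome $Y$, under the causal assumptions of LQ. Let $X_0$ and $X_1$ be features of $X$, and put $Z=(X_0^\top,AX_1^\top)^\top$. Let $\hat\beta_n$ be the least squares coefficient of $Y$ on $Z$. The target is $V(\hat\beta_n)$, where $V(\beta)$ is the mean outcome under the rule $d_\beta(x)=\operatorname{sign}(x_1^\top\beta_1)$, with ties assigned to $1$. We assume the following.

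- **(D1)** The propensity $\pi(A;X)$ is known and bounded away from zero.
- **(D2)** Under $P$, the regression $\mu(X,A)=E(Y\mid X,A)$ equals $Z^\top\beta^*$, and $\operatorname{Var}(Y\mid X,A)$ is bounded and bounded away from zero. Also, $P|Z|^4<\infty$ and $PZZ^\top$ is nonsingular.

Take $R_n=\hat\beta_n$ and $\psi=Z(Y-Z^\top\beta^*)$, and let $\mathcal S$ be the span of $\psi$. In (1) and in the definitions of $a$ and $b$, replace $\ell_\beta$ by
$$f_\beta=\mu\{X,d_\beta(X)\}+\frac{1\{A=d_\beta(X)\}}{\pi(A;X)}\{Y-\mu(X,A)\}.$$
Local sequences are now required to preserve $\pi$. The interval $H_n(\kappa,\epsilon)$ is computed from $f_{\hat\beta_n}$, with $\mu$ replaced by its least squares fit.

**Theorem 3.1.** *Assume (D1)–(D2). Every locally $(\alpha,0)$-valid interval for $V(\hat\beta_n)$ satisfies (3). If, in addition, $Y$ is conditionally normal given $(X,A)$, then the conclusions of Theorem 2.3 hold, with regularity meaning $P(X_1^\top\beta_1^*=0)=0$.*

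The first conclusion holds for every value of the treatment effect, including zero.

## 4 Discussion

An unconditional Wald interval scales with $\sqrt{a^2+b^2}$. In a conditional interval, $a$ and $b$ each receive their own quantile and the two terms add, as in (4). The definition of LQ corresponds to $\delta=0$, where the first quantile is infinite. Sample splitting avoids the bound because the fitted rule then reveals nothing about the held-out observations, but it changes the rule being evaluated.

We have not found the exact constant for fixed $\delta$ at nonregular laws, or for continuous inputs with an intercept and zero population slope. Our asymptotic results do not cover conditioning on $\hat c_n$ alone when $\beta^*=0$. Finally, (4) concerns length bounded in probability by a constant, and the optimal expected length may differ.

## Appendix: proofs

Below, $N$ denotes a standard normal vector, $L_h(x)=\exp(h^\top x-|h|^2/2)$, and $W_n=\mathbb G_ne$. Expectations are under $P$ unless indicated otherwise. We use four standard facts.

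- Local sequences and $P$ are mutually contiguous, so $o_P(1)$ has the same meaning under each.
- Events of vanishing probability have conditional probability $o_P(1)$.
- The class $\{\ell_\beta\}$ is a VC class. It is therefore Donsker and totally bounded in $L_2(P)$, and so is $\{\rho_\beta\}$ (van der Vaart, 1998, Chapter 19).
- Conditional probabilities under equivalent laws can be computed by Bayes' formula from one regular conditional distribution. They are then jointly measurable in the data and the parameter.

### A.1 Conditioning under local sequences

**Lemma A.1.** *(i) Suppose that $R_n$ reveals $\mathcal S$ and that the scores of two local sequences $Q_n$ and $Q_n'$ differ by an element of $\mathcal S$. Then the total variation distance between $Q_n(\cdot\mid R_n)$ and $Q_n'(\cdot\mid R_n)$ is $o_P(1)$.*

*(ii) Suppose that $R_n$ reveals exactly $\mathcal S$ and that $P_n$ has score $\theta^\top u+\eta^\top e$. Then $\bar\Lambda_n:=E(\Lambda_n\mid R_n)=L_\theta(U_n)+o_P(1)$. Under $P_n$, the conditional law of $W_n-\eta$ given $R_n$ converges weakly in probability to that of $N$.*

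*Proof.* (i) By (1), the likelihood ratio $\Lambda$ of $Q_n'$ to $Q_n$ equals $g(U_n)+o_P(1)$ for a fixed exponential function $g$. Contiguity makes $\Lambda$ uniformly integrable under $Q_n$. Hence
$$E_{Q_n}|\Lambda-E_{Q_n}(\Lambda\mid R_n)|\le2E_{Q_n}|\Lambda-\min\{g(U_n),K\}|,$$
and the right side vanishes as $n\to\infty$ and then $K\to\infty$. By Bayes' formula, the left side is the $Q_n'$-expectation of the $L_1$ distance between the conditional laws.

(ii) We have $\Lambda_n=L_\theta(U_n)L_\eta(W_n)\{1+o_P(1)\}$. Truncating $L_\eta$ and using exactness gives, for continuous $0\le f\le1$,
$$E\{\Lambda_nf(W_n)\mid R_n\}\ge L_\theta(U_n)\{Ef(N+\eta)-o_P(1)\}.\tag{5}$$
Take $f=1$. Then $\min\{\bar\Lambda_n,L_\theta(U_n)\}$ converges in law to $L_\theta(N)$, which has mean one. Since $E\bar\Lambda_n=1$, Fatou's lemma gives $E\{\bar\Lambda_n-L_\theta(U_n)\}_+\to0$. This proves the first claim. For the second, divide (5) by $\bar\Lambda_n$ and apply the result to both $f$ and $1-f$. ∎

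### A.2 Proof of Lemma 2.1

**Part (i).** With probability tending to one,
$$\sqrt n(\hat\beta_n-\beta^*)=(\mathbb P_nXX^\top)^{-1}\mathbb G_n\psi=J^{-1}\mathbb G_n\psi+o_P(1).\tag{6}$$
If $\beta^*\ne0$, then on the event $\hat\beta_n^\top\beta^*>0$ the rule $\hat c_n$ is equivalent to
$$\sqrt n\big\{\hat\beta_n|\beta^*|^2/(\hat\beta_n^\top\beta^*)-\beta^*\big\}.\tag{7}$$
As a function of the vector (6), expression (7) converges in $C^1$ on compact sets to the projection orthogonal to $\beta^*$. Since $J\beta^*=P(YX)$, both claims follow. We take $U_n$ to be the appropriate linear transform of (6) or (7).

**A criterion for exactness.** Conditional limit theorems for sums are classical (Holst, 1981). We give a direct argument that also handles the nonlinear statistic (6).

Suppose that for every small $\epsilon>0$ there are a $\sigma$-field $\mathcal F_n$ and $\mathcal F_n$-measurable vectors $U_n'$ and $W_n'$ with the following properties.

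1. $E|W_n-W_n'|\le C\sqrt\epsilon$, where $C$ does not depend on $\epsilon$.
2. The conditional law of $U_n$ given $\mathcal F_n$ is within $o_P(1)$ in total variation of $\phi_\epsilon(x-U_n')\,m_n(dx)$. Here $\phi_\epsilon$ is a nondegenerate normal density, and the measures $m_n$ are nonrandom and uniformly bounded on each compact set.

Let $f$ be bounded and 1-Lipschitz, and define the signed measure
$$\nu_n(B)=E[\{f(W_n)-Ef(N)\}1\{U_n\in B\}].$$
Its total variation is $E|E\{f(W_n)\mid U_n\}-Ef(N)|$. We show that this tends to zero.

The joint central limit theorem gives $\nu_n(B)\to0$ for each cube $B$. On a fixed cube $B$, the two properties place $\nu_n$ within $C\sqrt\epsilon+o(1)$ in total variation of $q_n\,dm_n$, where
$$q_n(x)=E[\{f(W_n')-Ef(N)\}\phi_\epsilon(x-U_n')].$$
The functions $q_n$ have a common Lipschitz constant $C_\epsilon$. On a subcube $B_j$ of diameter $\zeta$, therefore,
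$$\int_{B_j}|q_n|\,dm_n\le\Big|\int_{B_j}q_n\,dm_n\Big|+C_\epsilon\zeta\,m_n(B_j).$$
Sum over a partition of $B$, and let $n\to\infty$ and then $\zeta\to0$. This gives $\limsup_n|\nu_n|(B)\le2C\sqrt\epsilon$. Since $\epsilon$ is arbitrary and $U_n$ is tight, $W_n$ is asymptotically standard normal given $U_n$.

**Part (ii).** Write $P=\pi_0P_0+(1-\pi_0)P_1$ with $\pi_0>0$. Choose $P_0$ so that $Y=y_0$ is constant and the nonconstant inputs have a density with bounded support. Generate the sample using latent mixture indicators.

For $\epsilon<\pi_0$, let $I$ index the first $\lfloor\epsilon n\rfloor$ draws from $P_0$, or all such draws in the asymptotically negligible event that there are fewer. Let $\mathcal F_n$ be generated by the indicators and the observations outside $I$. Then $W_n'=W_n-n^{-1/2}\sum_{i\in I}\{e(X_i,Y_i)-P_0e\}$ has property 1.

Let $T$ list the monomials of degrees one and two in the nonconstant inputs. No nontrivial linear combination of them has identically zero gradient. For large $m$, the polynomial map $(x_1,\dots,x_m)\mapsto\sum_jT(x_j)$ thus has a surjective derivative somewhere, and hence almost everywhere. So a convolution power of the law of $T$ under $P_0$ has a density.

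For bounded independent and identically distributed vectors with this property, the central limit theorem holds in total variation (Prokhorov's theorem; see Bhattacharya and Ranga Rao, 1976, Section 19). It applies to $S_n=n^{-1/2}\sum_{i\in I}(T_i-P_0T)$ given $\mathcal F_n$.

The vector (6) has the form
$$(J_n'+n^{-1/2}C_1S_n)^{-1}(Z_n'+C_2S_n).$$
Here $C_1$ and $C_2$ are fixed linear maps, while $J_n'=J+o_P(1)$ and $Z_n'=O_P(1)$ are $\mathcal F_n$-measurable. The map $C_2$ is onto, because under either hypothesis the polynomial $(t^\top x)(y_0-x^\top\beta^*)$ is nonconstant for every $t\ne0$.

For both choices of $R_n$, it follows that $U_n=U_n'+F_n(S_n)$, where $U_n'$ and $F_n$ are $\mathcal F_n$-measurable. The map $F_n$ converges in probability, in $C^1$ on compact sets, to a surjective linear map. Append linear coordinates to make the limit invertible and apply the change of variables formula. This gives property 2 with $m_n$ equal to Lebesgue measure. Finally, $U_n$ determines $R_n$ on an event whose probability tends to one, which proves exactness.

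**Part (iii).** Apply the criterion to $\mathbb G_nu$, where $u$ is a basis of $\mathcal S_2$ and $\mathcal F_n$ is generated by all but the first $\lfloor\epsilon n\rfloor$ observations. The vector $u$ is bounded and takes values in a coset of a lattice. The lattice local limit theorem states that the mass function of a sum of such vectors is approximated in $\ell_1$ by the normal density, scaled by the cell volume, on the relevant coset of the minimal lattice (Bhattacharya and Ranga Rao, 1976, Section 22).

This gives property 2 with $m_n$ a rescaled counting measure. Thus $W_n$ is asymptotically standard normal given $\mathbb G_nu$. The same holds given $\hat\beta_n$, which is a function of $\mathbb G_nu$.

It remains to recover $G=\sum_iX_iX_i^\top$ and $B=\sum_iY_iX_i$ from $\hat\beta_n$. The argument is an elementary relative of results on coprime polynomial values (Poonen, 2003). After an invertible integer linear transformation, the support contains points $x^{(1)},\dots,x^{(p)}$ equal to $c$ times the coordinate vectors, for some integer $c\ne0$. We use the following fact.

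> Let $S$ be binomial with variance at least a constant times $n$. Let $D\ne0$, $E$ and $F$ be integers with $|D|\le n^{p+1}$, and fix $0<\epsilon<1/2$. With probability tending to one, uniformly in $D$, $E$ and $F$, the number $\gcd(D,ES+F)$ divides $mE$ for some integer $1\le m\le n^\epsilon$.

To see this, take a positive divisor $d$ of $D$ and put $m=d/\gcd(d,E)$. The event $d\mid ES+F$ confines $S$ to one residue class modulo $m$. By unimodality, its probability is at most $1/m+O(n^{-1/2})$. Now sum over those of the $n^{o(1)}$ divisors of $D$ for which $m>n^\epsilon$.

Let $\Delta_I$ be the principal minor of $G$ indexed by $I$, with $\Delta_\emptyset=1$, and let $g_r=\gcd\{\Delta_I:|I|=r\}$. Take $\epsilon=2^{-p}/5$. The statements below hold with probability tending to one, and in particular $G$ is positive definite.

For $|I|\le p-2$, choose distinct $j,l\notin I$. Condition on which inputs lie in $\{x^{(j)},x^{(l)}\}$ and on all the other inputs. The number $S$ of inputs equal to $x^{(j)}$ is then binomial. The minors $\Delta_{I\cup\{j\}}$ and $\Delta_{I\cup\{l\}}$ are affine in $S$, with slopes $c^2\Delta_I$ and $-c^2\Delta_I$. Their sum $D$ is therefore fixed and positive. By the fact, their gcd divides $m_Ic^2\Delta_I$ for some $m_I\le n^\epsilon$. Hence
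$$g_{r+1}\ \Big|\ c^2g_r\prod_{|I|=r}m_I,\qquad 0\le r\le p-2.$$

Next let $g$ be the gcd of the $p\times p$ minors of the matrix $(G\mid B)$. Up to sign, these are $\det G$ and the entries of $\operatorname{adj}(G)B$. Condition on all inputs and on the labels away from $x^{(j)}$. The $j$th entry is affine in the number of positive labels at $x^{(j)}$, with slope $2c\Delta_{\{1,\dots,p\}\setminus\{j\}}$. The fact with $D=\det G$ gives $g\mid 2c\,g_{p-1}\prod_jm_j$, where each $m_j\le n^\epsilon$. Fewer than $2^p$ multipliers occur in total, so $g=O_P(n^{1/5})$.

Now consider integer pairs $(G',B')$ with $G'\hat\beta_n=B'$ and $|G'-nJ|\le n^{2/3}$. The true pair qualifies. Let $(v^\top,w)$ be a row of $(G'-G\mid B'-B)$, and put $y=G^{-1}v$. Then $y^\top(G\mid B)=(v^\top,w)$ is an integer vector, so $gy$ is an integer vector by Cramer's rule. But $|gy|=O_P(n^{1/5-1/3})$ uniformly over such pairs, so $y=0$. The true pair is therefore the only one that qualifies, and $\hat\beta_n$ reveals $\mathcal S_2$. ∎

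### A.3 Proof of Theorem 2.2

Suppose that $R_n$ reveals $\mathcal S$. For an integer $K$, let $\theta_1,\dots,\theta_{2k}$ be $\pm K\sqrt k$ times the coordinate vectors. Suppose that $H_n$ is $(\alpha,0)$-valid along local sequences $Q_n$ and $Q_n^j$ with scores $s$ and $s+\theta_j^\top u$.

Choose $j$, as a function of $R_n$, so that $\theta_j^\top\gamma_n\ge Ka_n$. By Lemma A.1(i), the inequalities $\underline H_n\le M_{Q_n}(\hat\beta_n)$ and $\overline H_n\ge M_{Q_n^j}(\hat\beta_n)$ hold together with conditional $Q_n$-probability at least $1-2\alpha-o_P(1)$. By (1),
$$Q_n\{\sqrt n|H_n|\ge Ka_n-o(1)\}\ge1-2\alpha-o(1).\tag{8}$$

**Part (a).** Take $Q_n=P$. It suffices to show that $a_n$ exceeds a positive constant with probability tending to one.

Suppose first that $M_P(\beta^*)>0$, and put $m=YX^\top\beta^*$. The function $m(1-m)=\psi^\top\beta^*$ belongs to $\mathcal S_1$ and vanishes on the decision boundary. Dominated convergence gives
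$$P\{\ell_\beta\,m(1-m)\}\to P[1\{m<0\}\,m(1-m)]<0\quad\text{as }\beta\to\beta^*.$$
If instead $\beta^*=0$, then $\psi=YX$ has mean zero. For unit vectors $v$ we obtain $P(\ell_v\,v^\top\psi)=-P|X^\top v|/2$, which is bounded away from zero. Also, $\hat\beta_n\ne0$ with probability tending to one.

In both cases the Cauchy–Schwarz inequality gives the required bound on $a_n$. For $R_n=\hat c_n$, regularity gives $a_n\to a(\beta^*)$ in probability.

**Part (b).** We first show that $a(\beta^*)>0$ for $\mathcal S_0$ at almost every parameter. The same then holds for the larger space $\mathcal S_1$.

The quantity $a(\beta^*)$ is invariant under invertible affine changes of $\tilde X$. Excluding the null set of equal means, we may therefore take $\Omega=I$ and $\mu_y=(yd,0,\dots,0)^\top$ with $d>0$. Put $\nu=PY$, $q=1-\nu^2$ and $x=\tilde X_1$. Then
$$X^\top\beta^*=\frac{\nu+dqx}{1+d^2q},\qquad P(YX)=(\nu,d,0,\dots,0)^\top.$$
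Thus $P$ is regular, and $(\nu x-d)(Y-X^\top\beta^*)$ belongs to $\mathcal S_0$. Let $F(\nu,d)$ be the inner product of this function with $\ell_{\beta^*}$. It is real analytic on $(-1,1)\times(0,\infty)$, because it is built from rational functions, $\phi$ and $\Phi$.

Fix $\nu>0$ and let $d\to0$. Then $\ell_{\beta^*}=1\{Y=-1\}$ outside an event whose probability is exponentially small in $d^{-2}$. Consequently,
$$\frac{F(\nu,d)}d\to\frac{1-\nu}2\{(1+\nu)^2-\nu q\}=\frac{1-\nu^4}2>0.$$
Thus $F$ is not identically zero, and by analyticity it vanishes only on a null set of parameters.

The model is a full-rank exponential family $\{P_t\}$ whose sufficient statistic $T$ lists the distinct nonconstant entries of $YX$ and $XX^\top$. The laws $P_{t+h/\sqrt n}$ form a local sequence at $P_t$ with score $h^\top(T-P_tT)$. Every element of $\mathcal S_1$ is a score of this form.

We now use a device of Bahadur (1964); see also van der Vaart (1998, Lemma 8.10). Let $f_n(t)=E_t\{\tau_n(P_t)-\alpha\}_+$, extended by zero outside the parameter set. These functions are uniformly bounded and tend to zero pointwise. If $t$ and $h$ are independent standard normal vectors, the law of $t+h/\sqrt n$ converges in total variation to that of $t$. Hence $Ef_n(t+h/\sqrt n)\to0$.

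Along a subsequence, therefore, $f_n(t+h/\sqrt n)\to0$ for almost every $(t,h)$. For almost every $t$, we can choose $h_0$ so that this holds at $h_0$ and at all the countably many shifts of $h_0$ needed in (8) for $K=1,2,\dots$. Then (8) shows that $\sqrt n|H_n|$ is not tight under $P_{t+h_0/\sqrt n}$. By contiguity, it is not tight under $P_t$. ∎

### A.4 Proof of Theorem 2.3

**Part (a).** We apply a two-point testing bound, as in Donoho (1994), conditionally on $R_n$. We then pair parameter values to determine how often the conditional guarantee must fail.

Suppose that the stated length bound holds. Let $e=(e_1,\dots,e_q)^\top$ be an orthonormal basis for the span of a fine finite net of $\{\rho_\beta\}$, and put $r_n=Pe\ell_{\hat\beta_n}$. Then $|r_n|$ is uniformly close to $b_n$. We can therefore choose the net, $\alpha'\in(\alpha,1/2)$ and $\delta'\in(\delta,1/2)$ so that
$$\mathcal E_n=\big\{\sqrt n|H_n|\le2z_{1-\delta'/2}\,a_n+2z_{1-\alpha'}|r_n|-\epsilon/2\big\}$$
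has probability tending to one. If $q=0$, omit $\eta$ below.

For $h=(\theta,\eta)$, let $dP_{n,h}=(1+h^\top s_n/\sqrt n)\,dP$, where $s_n$ is the truncated and recentered version of $(u,e)$. Restrict $h$ to $\mathcal K=\{|\theta|\le K,\ |\eta|\le K\}$, where $K$ is large. A Taylor expansion shows that (1) holds uniformly on $\mathcal K$.

The functions $\min(L_\eta,L_{\eta'})$, truncated at a fixed level, are uniformly Lipschitz. Also, $E\min\{L_\eta(N),L_{\eta'}(N)\}=2\Phi(-|\eta-\eta'|/2)$. The argument for (5) thus gives, uniformly in $h,h'\in\mathcal K$,
$$E\Big[1_{\mathcal E_n}\min\Big\{\frac{\Lambda_{n,h}}{L_\theta(U_n)},\frac{\Lambda_{n,h'}}{L_{\theta'}(U_n)}\Big\}\,\Big|\,R_n\Big]\ge2\Phi(-|\eta-\eta'|/2)-o_P(1).\tag{9}$$
Taking $h=h'$ shows that $\bar\Lambda_{n,h}\ge\{1-o_P(1)\}L_\theta(U_n)$ uniformly on $\mathcal K$.

Choose $\zeta>0$ with $(1+\zeta)(\alpha+\zeta)<\alpha'$. Given $R_n$, call $h$ *bad* if $\tau_n(P_{n,h})>\alpha+\zeta$ or $\bar\Lambda_{n,h}>(1+\zeta)L_\theta(U_n)$. Let $\varpi$ be the uniform distribution on $\mathcal K$. Local validity, Lemma A.1(ii) and Fatou's lemma give
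$$\limsup_nE\int\bar\Lambda_{n,h}1\{h\text{ bad}\}\,d\varpi(h)=\limsup_n\int P_{n,h}(h\text{ bad})\,d\varpi(h)\le\delta.\tag{10}$$

*The pairing.* Given $R_n$, let $v$ and $w$ be unit vectors in the directions of $\gamma_n$ and $r_n$, chosen arbitrarily if these vanish. Put $x=v^\top(\theta-U_n)$. When $\Phi(x)<\delta'$, pair $h$ with $h'=(\theta',\eta')$, where
$$x'=\Phi^{-1}\{1-\delta'+\Phi(x)\},\qquad\theta'=\theta+(x'-x)v,\qquad\eta'=\eta+2z_{1-\alpha'}w.$$
This maps $\{\Phi(x)<\delta'\}$ bijectively onto the disjoint set $\{\Phi(x)>1-\delta'\}$. It preserves the measure $\phi_k(\theta-U_n)\,d\theta\,d\eta$, where $\phi_k$ is the standard normal density on $\mathbb R^k$.

The shortest interval of standard normal mass $1-\delta'$ is the symmetric one, so $x'-x\ge2z_{1-\delta'/2}$. By (1), the targets $M_h=M_{P_{n,h}}(\hat\beta_n)$ of any pair in $\mathcal K$ satisfy
$$\sqrt n(M_{h'}-M_h)\ge2z_{1-\delta'/2}\,a_n+2z_{1-\alpha'}|r_n|-o(1).$$
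For large $n$, on $\mathcal E_n$ we must therefore have $M_h<\underline H_n$ or $M_{h'}>\overline H_n$.

If neither point were bad, Bayes' formula would bound the left side of (9) by $2(1+\zeta)(\alpha+\zeta)$. The right side equals $2\alpha'-o_P(1)$. Hence, with probability tending to one, every pair contained in $\mathcal K$ has a bad member.

*The mass of the bad set.* Suppose that $|U_n|\le K-\sqrt K$. A pair lies in $\mathcal K$ if $\theta$ and $\theta'$ are within $\sqrt K$ of $U_n$ and $|\eta|\le K-2z_{1-\alpha'}$. The pairs are disjoint and the pairing preserves the measure. On the event just described, therefore,
$$\int L_\theta(U_n)1\{h\text{ bad}\}\,d\varpi(h)\ge\frac{\{\delta'-2\Pr(\chi_k^2>K)\}(1-2z_{1-\alpha'}/K)^q}{\phi_k(U_n)\operatorname{vol}\{|\theta|\le K\}}.$$
Since $U_n$ is asymptotically standard normal,
$$E\big[1\{|U_n|\le K-\sqrt K\}/\phi_k(U_n)\big]\to\operatorname{vol}\{|\theta|\le K-\sqrt K\}.$$
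Combining these facts with (10) and the lower bound on $\bar\Lambda_{n,h}$ yields
$$\delta\ge\{\delta'-2\Pr(\chi_k^2>K)\}(1-2z_{1-\alpha'}/K)^q(1-K^{-1/2})^k.$$
Letting $K\to\infty$ gives $\delta\ge\delta'$, a contradiction.

**Part (b).** Let $P_n$ have score $s$. Take a finite $\zeta$-net of $\{\rho_\beta\}$. Choose $e$ so that its span contains the net and $s=\theta^\top u+\eta^\top e$. Let $\tilde r_n^\top e$ be the element of the net nearest to $\rho_{\hat\beta_n}$, so that $\tilde r_n$ is a function of $R_n$ and $\big||\tilde r_n|-b_n\big|\le\zeta$. By (1),
$$\sqrt n\{\widehat M_n-M_{P_n}(\hat\beta_n)\}=\gamma_n^\top(U_n-\theta)+\tilde r_n^\top(W_n-\eta)+\xi_n,$$
where
$$|\xi_n|\le\sup_{\|\rho_\beta-\rho_{\beta'}\|\le\zeta}|\mathbb G_n(\rho_\beta-\rho_{\beta'})|+\zeta\|s\|+o_P(1).$$
Asymptotic equicontinuity and contiguity make $\xi_n$ negligible under $P_n$ as $n\to\infty$ and then $\zeta\to0$. By Lemma A.1(ii), the conditional law of the left side is thus within $o_P(1)$, in Prokhorov distance, of
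$$\mathrm{Normal}\{\gamma_n^\top(U_n-\theta),\ b_n^2\}.$$
The case $s=0$ is (2).

It follows that $\tau_n(P_n)\le\alpha+o_P(1)$ on the event
$$|\gamma_n^\top(U_n-\theta)|\le\kappa a_n+\epsilon/2.$$
Under $P_n$, the vector $U_n-\theta$ is asymptotically standard normal. If $\kappa^2=\chi^2_{k,1-\delta}$, the Cauchy–Schwarz inequality shows that this event has probability at least $1-\delta-o(1)$. At a regular law, $\gamma_n$ converges in probability to the constant $\gamma(\beta^*)$, so $\kappa=z_{1-\delta/2}$ suffices. If that constant is zero, the probability of the event tends to one. ∎

### A.5 Proof of Theorem 2.4

Draw $m>n$ independent observations from $P$, and let $Q_m$ be their empirical distribution. Let $I$ be a set of $n$ distinct indices, and let $I'\ne I$ be a multiset of $n$ indices. Some $i\in I$ does not occur in $I'$.

Condition on every observation except the $i$th. This fixes the fit $\hat\beta_{I'}$, and we choose $v\ne0$ orthogonal to it. With $w=Y_iX_i$,
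$$v^\top\hat\beta_I=v^\top(G+ww^\top)^{-1}(B+w),$$
where $G$ and $B$ are the sums of $X_jX_j^\top$ and $Y_jX_j$ over $I\setminus\{i\}$. The matrix $G$ is almost surely invertible because $n>p$. This rational function of $w$ has gradient $G^{-1}v\ne0$ at the origin. Since $w$ has a density, its value is almost surely nonzero. Hence $\hat\beta_I$ and $\hat\beta_{I'}$ define different rules.

Almost surely, then, $Q_m$ has the following property. Whenever a sample from $Q_m$ has no repeats, $R_n$ determines $\mathbb P_n$, and $\tau_n(Q_m)$ is the indicator of noncoverage. So the $Q_m$-probability of noncoverage with no repeats is at most $\delta$. Averaging over $Q_m$ and using exchangeability gives
$$\prod_{j<n}(1-j/m)\cdot\Pr\{Q_m\ell_{\hat\beta_n}\notin H_n\}\le\delta,$$
where $\hat\beta_n$ and $H_n$ are computed from the first $n$ draws. As $m\to\infty$, we have $Q_m\ell_{\hat\beta_n}\to M_P(\hat\beta_n)$ almost surely. Since $H_n$ is closed, Fatou's lemma proves the first claim.

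For $\delta=0$, apply that claim to $Q=\epsilon P+(1-\epsilon)P'$ for rational $\epsilon\in(0,1)$. Here $P'$ ranges over the laws under which $Y=1$ and $X$ is uniform on a ball with rational center and radius. Because $P\ll Q$, the interval $H_n$ contains all these countably many values $M_Q(\hat\beta_n)$, almost surely under $P$. Since $\hat\beta_n\ne0$ almost surely, the values come arbitrarily close to both $0$ and $1$. ∎

### A.6 Proof of Theorem 3.1

We check the properties used in Sections A.1, A.3 and A.4.

*Local sequences.* Let $\mathcal T$ be the space of mean-zero functions $s$ with $E(s\mid X,A)=E(s\mid X)$. It contains $\psi$ and each $f_\beta-Pf_\beta$, and hence every score used in the lower bounds. The projection onto $\mathcal T$ is $s\mapsto s-E(s\mid X,A)+E(s\mid X)-Ps$, which increases the supremum norm by a factor of at most four. We may therefore take the truncated scores $s_n$ in $\mathcal T$.

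The resulting laws $P_n$ preserve $\pi$, so their mean outcome under $d_\beta$ is $P_nf_\beta$. Each $f_\beta$ is one fixed square-integrable function plus another multiplied by a halfspace indicator. The class $\{f_\beta\}$ is therefore Donsker and totally bounded, and (1) holds.

*The case $\delta=0$.* The estimator $\hat\beta_n$ reveals $\mathcal S$ by the analog of (6). Write $\sigma^2(X,A)=\operatorname{Var}(Y\mid X,A)$. Then
$$(0^\top,\beta_1^\top)\,Pf_\beta\psi=P\big[\sigma^2\{X,d_\beta(X)\}\,|X_1^\top\beta_1|\big].$$
By (D2), this is bounded away from zero on $|\beta_1|=1$. Since $\hat\beta_{1,n}\ne0$ with probability tending to one, $a_n$ is bounded away from zero with probability tending to one. Thus (8) gives (3).

*The case $\delta>0$.* Suppose that the outcomes are conditionally normal. Let $\mathcal F_n$ be generated by all pairs $(X_i,A_i)$ and by the $Y_i$ with $i>\epsilon n$. Given $\mathcal F_n$, the vector $\sqrt n(\hat\beta_n-\beta^*)$ is exactly normal, and its covariance converges in probability to a nonsingular matrix. The criterion of Section A.2, with $W_n'$ the part of $W_n$ indexed by $i>\epsilon n$, shows that $\hat\beta_n$ reveals exactly $\mathcal S$.

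Finally, replacing $\mu$ by its fit changes $f_\beta$ by
$$(\hat\beta_n-\beta^*)^\top\big(X_0^\top,d_\beta(X)X_1^\top\big)^\top\Big[1-\frac{1\{A=d_\beta(X)\}}{\pi(A;X)}\Big].$$
The vector multiplying $\hat\beta_n-\beta^*$ has mean zero and ranges over a Glivenko–Cantelli class with a square-integrable envelope. The replacement therefore changes the center of the interval by $o_P(n^{-1/2})$, and it changes $\hat a_n$ and $\hat b_n$ by $o_P(1)$. Both parts of Section A.4 now apply. ∎
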